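# A short proof of the Moré–Vavasis theorem on concave knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a sum of $n$ strictly concave differentiable functions of one variable, subject to finite bounds and one linear equality constraint. Moré and Vavasis proved that, if the problem is feasible, a local minimizer can be found with $O(n\log n)$ arithmetic operations and comparisons and at most $1+\lceil\log n\rceil$ evaluations of each derivative. We give a short, self-contained proof. The one variable that is allowed to lie between its bounds can be chosen before the search begins, and the search then reduces to finding a fixed point of a nondecreasing map on an interval of integers. The resulting algorithm evaluates every derivative but one at most twice.

*Key words:* Concave functions, knapsack problems, local minimizers, monotone maps, fixed points.

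## 1. Introduction

The subset sum problem asks whether the equation $\sum_i a_ix_i=\gamma$ has a solution in $\{0,1\}^n$. Such a solution exists exactly when $\sum_i x_i(1-x_i)$ attains the value zero on the set of solutions in $[0,1]^n$. This reduction of Sahni [1974] shows that it is NP-hard to find a global minimizer of the *concave knapsack problem*

$$
\min\Big\{\sum_{i=1}^n q_i(x_i):\ l\le x\le u,\ \sum_{i=1}^n a_ix_i=\gamma\Big\}. \tag{1.1}
$$

Throughout this paper the functions $q_i:\mathbb R\to\mathbb R$ are strictly concave and differentiable, the bounds are finite, and the problem is feasible. An operation is an exact arithmetic operation or a comparison. Evaluations of the derivatives $q_i'$ are counted separately, and logarithms are to base 2.

Local minimizers of (1.1) are much easier to find. The main theorem of Moré and Vavasis [1991, Theorem 4.3] states that $O(n\log n)$ operations and $1+\lceil\log n\rceil$ evaluations of each $q_i'$ suffice. Our aim is a simpler proof of these bounds.

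The theorem depends on the special form of (1.1), since finding a local minimizer of a general quadratic over a polytope is NP-hard (Ahmadi and Zhang [2022]). With strictly convex quadratic $q_i$, the problem can be solved in linear time (Brucker [1984], Calamai and Moré [1987]). Vavasis [1992] extended the algorithm of Moré and Vavasis to separable indefinite quadratics, with an $O(n(\log n)^2)$ bound; we know that paper only from its abstract. We are not aware of an earlier simplification of the concave case.

Moré and Vavasis sort the variables by the values $q_i'(l_i)$, move them greedily to their lower bounds, and bisect over the stages of this greedy pass. We keep all three ideas. In their algorithm each stage has its own set of candidates for the free variable, and the best candidate is recomputed at every stage tested. Their proof follows these sets through five lemmas, relates two versions of the greedy pass, and uses a further lemma to start the bisection.

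The new observation is that *the best candidate at the last stage is the only one needed*. Once this variable is fixed, the trial multipliers are values of a single decreasing function, and any fixed point of an explicit nondecreasing map gives a local minimizer. There are no changing candidate sets and no invariant to carry from one stage to the next. The bound on the total number of derivative evaluations also drops, from $n(1+\lceil\log n\rceil)$ to $2n-1+\lceil\log n\rceil$. Our algorithm need not return the same minimizer as theirs.

Section 2 gives the optimality test. Section 3 presents the algorithm and proves it correct. Section 4 counts the work and concludes with the main result, Theorem 4.2. Section 5 contains an example. No proof relies on a cited result.

## 2. A sufficient condition for strict minimizers

We work with the normalized problem

$$
\min\Big\{q(x)=\sum_{i=1}^n q_i(x_i):\ l\le x\le u,\ \sum_{i=1}^n x_i=\gamma\Big\}, \tag{2.1}
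$$

to which (1.1) is reduced in the next section. A feasible $x$ is a *strict local minimizer* if $q(y)>q(x)$ for all feasible $y\ne x$ in some neighborhood of $x$. The following standard test says that it is enough to examine transfers between two variables. It also follows from Theorem 2.1 of Moré and Vavasis [1991], but a direct proof is short.

**Lemma 2.1.** *A feasible point $x$ of problem (2.1) is a strict local minimizer if*

$$
q_i'(x_i)>q_j'(x_j)\quad\text{whenever } i\ne j,\ x_i<u_i,\ x_j>l_j. \tag{2.2}
$$

**Proof.** Let $y\ne x$ be feasible, and set $I=\{i:y_i>x_i\}$ and $J=\{j:y_j<x_j\}$. The equality constraint gives

$$
\delta:=\sum_{i\in I}(y_i-x_i)=\sum_{j\in J}(x_j-y_j)>0 .
$$

For $i\in I\cup J$ let $s_i=(q_i(y_i)-q_i(x_i))/(y_i-x_i)$. These quotients tend to $q_i'(x_i)$, and (2.2) consists of finitely many strict inequalities. Hence, for all $y$ close enough to $x$, we have $s_i>s_j$ whenever $i\in I$ and $j\in J$. For such $y$,

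$$
q(y)-q(x)\ \ge\ \delta\Big(\min_{i\in I}s_i-\max_{j\in J}s_j\Big)>0. \qquad\square
$$

## 3. An algorithm for the concave knapsack problem

We first make the usual reductions. From now on we use strict concavity only through the fact that each $q_i'$ is strictly decreasing.

A variable with $l_i=u_i$ is a constant and can be removed. A variable with $a_i=0$ is independent of the others. We set it to $l_i$ if $q_i'(l_i)>0$ and to $u_i$ otherwise, which gives a strict local minimizer of $q_i$ on $[l_i,u_i]$. For the remaining variables, the substitution $y_i=a_ix_i$ preserves strict concavity and yields a problem of the form (2.1). If at most one variable remains, or if $\gamma=\sum_i l_i$ in this problem, there is only one feasible point. We may therefore assume that

$$
n\ge2,\qquad l_i<u_i\ \text{ for all } i,\qquad \sum_{i=1}^n l_i<\gamma\le\sum_{i=1}^n u_i. \tag{3.1}
$$

The algorithm starts from $x=u$ and lowers each variable in turn to its lower bound, skipping any variable that would take the sum below $\gamma$. The excess of the sum over $\gamma$ after stage $i$ is denoted by $d_i$. The pass is then cut off at a suitable stage $k$, and one skipped variable absorbs the excess $d_k$.

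**Algorithm FIX.**

1. Compute $\alpha_i=q_i'(l_i)$, and renumber the variables so that $\alpha_1\ge\dots\ge\alpha_n$.

2. Set $d_0=\sum_i u_i-\gamma$. For $i=1,\dots,n$: if $u_i-l_i\le d_{i-1}$, put $i$ in $F$ and set $d_i=d_{i-1}-(u_i-l_i)$; otherwise put $i$ in $G$ and set $d_i=d_{i-1}$.

3. Choose $m\in G$ to maximize $q_m'(u_m-d_n)$.

4. Find $k\in\{m,\dots,n\}$ with $\varphi(k)=k$, where
$$
\lambda_k=q_m'(u_m-d_k),\qquad \varphi(k)=\big|\{i:\alpha_i>\lambda_k\}\big| .
$$

5. With $L=\{i\in F:i\le k\}$, return
$$
x_i^*=\begin{cases} l_i, & i\in L,\\ u_m-d_k, & i=m,\\ u_i, & \text{otherwise.}\end{cases}
$$

Steps 1 and 2 are Algorithm FGEN of Moré and Vavasis [1991], and the maximum in step 3 is their quantity $w$ at the last stage.

By construction $d_0\ge d_1\ge\dots\ge d_n\ge0$. The set $G$ is not empty, since otherwise $d_n=\sum_i l_i-\gamma<0$. Thus $m$ is defined. Since $m$ was skipped, $d_m<u_m-l_m$, and so

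$$
l_m<u_m-d_m\le\dots\le u_m-d_n\le u_m. \tag{3.2}
$$

**Lemma 3.1.** *The function $\varphi$ is a nondecreasing map of $\{m,\dots,n\}$ into itself.*

**Proof.** Applying $q_m'$ to (3.2) gives $\alpha_m>\lambda_m\ge\dots\ge\lambda_n$. Hence $\varphi$ is nondecreasing. Moreover $\varphi(m)\ge m$, because $\alpha_1,\dots,\alpha_m$ all exceed $\lambda_m$, and clearly $\varphi(n)\le n$. $\square$

Such a map has a fixed point, and Section 4 shows how to find one. We now prove that any fixed point will do.

**Theorem 3.2.** *Assume (3.1). If $\varphi(k)=k$, then the vector $x^*$ of step 5 is a strict local minimizer of problem (2.1).*

**Proof.** The bounds hold by (3.2). Since $\sum_{i\in L}(u_i-l_i)=d_0-d_k$, the components of $x^*$ sum to $\sum_i u_i-d_0=\gamma$. Thus $x^*$ is feasible.

We compare each derivative at $x^*$ with $q_m'(x_m^*)=\lambda_k$. The $\alpha_i$ are sorted, so $\varphi(k)=k$ says that $\alpha_i>\lambda_k$ exactly when $i\le k$. In particular,

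$$
q_i'(x_i^*)=\alpha_i>\lambda_k,\qquad i\in L. \tag{3.3}
$$

Now let $j\notin L\cup\{m\}$, so that $x_j^*=u_j$ and either $j>k$ or $j\in G$. If $j>k$, then $q_j'(u_j)<\alpha_j\le\lambda_k$. If $j\in G$, the choice of $m$ gives

$$
q_j'(u_j)\le q_j'(u_j-d_n)\le q_m'(u_m-d_n)\le q_m'(u_m-d_k)=\lambda_k .
$$

The first inequality is strict if $d_n>0$, and the last is strict if $d_k>d_n$. In both cases, therefore,

$$
q_j'(x_j^*)\le\lambda_k,\qquad j\notin L\cup\{m\},\qquad\text{with strict inequality if } d_k>0. \tag{3.4}
$$

To verify (2.2), let $i\ne j$ with $x_i^*<u_i$ and $x_j^*>l_j$. Then $j\notin L$, so $q_j'(x_j^*)\le\lambda_k$. If $i\in L$, then (2.2) follows from (3.3). Otherwise $i=m$ and $d_k>0$, and (2.2) is the strict form of (3.4). Lemma 2.1 completes the proof. $\square$

## 4. Implementation

It remains to carry out step 4 with few evaluations of $\varphi$. The existence of a fixed point is an elementary case of the theorem of Tarski [1955]. Finding one by bisection is also well known; see Dang, Qi, and Ye [2020] and Etessami, Papadimitriou, Rubinstein, and Yannakakis [2020]. We include the argument because we need the exact count.

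**Lemma 4.1.** *A nondecreasing map $\varphi$ of a set of $N\ge1$ consecutive integers into itself has a fixed point, and bisection finds one with at most $\lfloor\log N\rfloor$ evaluations of $\varphi$.*

**Proof.** If $N=1$, the only element is fixed. Otherwise evaluate $\varphi$ at a middle element $p$, which has at most $\lfloor N/2\rfloor$ elements on each side. If $\varphi(p)=p$, stop. If $\varphi(p)>p$, the elements above $p$ form a nonempty set, and monotonicity shows that $\varphi$ maps this set into itself. If $\varphi(p)<p$, the same holds for the elements below $p$. By induction, at most $1+\lfloor\log\lfloor N/2\rfloor\rfloor=\lfloor\log N\rfloor$ evaluations are used. $\square$

**Theorem 4.2.** *Let problem (1.1) be feasible, with finite bounds and strictly concave differentiable functions $q_i$. A strict local minimizer can be found with $O(n\log n)$ operations and at most $1+\lceil\log n\rceil$ evaluations of each derivative $q_i'$. Moreover, every derivative but one is evaluated at most twice.*

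**Proof.** The reductions of Section 3 take $O(n)$ operations, evaluate the derivative of each removed variable at most once, and do not increase $n$. We may thus assume (3.1) and apply Algorithm FIX, whose output is a strict local minimizer by Theorem 3.2.

Steps 1 and 3 evaluate each derivative at most twice, and $2\le1+\lceil\log n\rceil$. Step 3 also supplies $\lambda_n$, so $\varphi(n)$ needs no new evaluation. If $\varphi(n)=n$, take $k=n$. Otherwise Lemma 3.1 shows that $m\le\varphi(n)<n$ and that $\varphi$ maps $\{m,\dots,n-1\}$ into itself. Lemma 4.1 then finds $k$ with at most

$$
\lfloor\log(n-1)\rfloor=\lceil\log n\rceil-1
$$

evaluations of $\varphi$. Each of these costs one evaluation of $q_m'$ and $O(n)$ operations. Hence $q_m'$ is evaluated at most $1+\lceil\log n\rceil$ times in all, and no other derivative is evaluated again. The sort and step 4 take $O(n\log n)$ operations, and everything else takes $O(n)$. $\square$

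When the $q_i$ are strictly concave quadratics, a derivative costs $O(1)$ operations, so the whole computation takes $O(n\log n)$ operations.

## 5. An example

Consider problem (2.1) with $n=5$, $q_i(x_i)=\alpha_ix_i-\tfrac12x_i^2$, and

$$
\alpha=(10,10,8,4,2),\qquad l=0,\qquad u=(8,2,9,2,2),\qquad \gamma=16 .
$$

Here $d_0=7$, and step 2 gives $F=\{2,4,5\}$, $G=\{1,3\}$, and $d_5=1$. Since $q_1'(7)=3$ and $q_3'(8)=0$, step 3 selects $m=1$. Table 1 lists all values of $\varphi$, although the algorithm computes only some of them.

**Table 1.** The map $\varphi$ for the example.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $d_k$ | 7 | 5 | 5 | 3 | 1 |
| $\lambda_k$ | 9 | 7 | 7 | 5 | 3 |
| $\varphi(k)$ | 2 | 3 | 3 | 3 | 4 |

The fixed point $k=3$ gives $x^*=(3,0,9,2,2)$. The gradient there is $(7,10,-1,2,0)$, which satisfies (2.2). The cutoff matters: the last stage gives the point $(7,0,9,0,0)$, where a small transfer from $x_1$ to $x_5$ decreases $q$.
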